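# A Resolvent-Free Existence Proof for a System of Generalized Nonlinear Mixed Variational Inequalities in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** J. K. Kim and D. S. Kim proved that a system of two mixed variational inequalities in a Hilbert space has exactly one solution. Their operators are strongly monotone Lipschitz mappings with small Lipschitz perturbations, and the two parameters obey explicit bounds. We prove their theorem, under the same hypotheses, with a single Cauchy sequence of approximate minimizers. The proof uses no resolvent, projection, subdifferential or fixed point theorem. We also give a short proof of their convergence theorem for the Mann iteration with errors.

*Keywords:* System of mixed variational inequalities, approximate minimizer, existence and uniqueness, Mann iteration with errors

*2020 Mathematics Subject Classification:* 49J40, 47J20

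## 1. Introduction and Preliminaries

A strongly monotone variational inequality is usually solved in two stages, as in Lions and Stampacchia [3]. The first stage constructs a projection or a resolvent, the latter by the results of Minty [6] or Moreau [7]. The second applies Banach's fixed point theorem to a mapping built from that operator.

In 1999, Verma [14] considered a system of two variational inequalities governed by one operator. In 2004, Kim and Kim [2] treated four operators and a convex function by the two-stage method. Extensions to variational inclusions followed (see [5], [10]). For Verma's system, Saeidi [12] gave a short reduction to a single inequality, again through the projection and Banach's theorem.

The purpose of this note is to prove the theorem of [2] in one stage. An approximate minimizer exists by the definition of an infimum, and it satisfies the required inequality up to a small error. A contraction tolerates summable errors, so the auxiliary problems never have to be solved exactly. No result from the references is assumed in the proofs.

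Let $H\neq\{0\}$ be a real Hilbert space (for $H=\{0\}$ everything is trivial), and let $\varphi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Given $A,B,S,T:H\to H$ and $\rho,\gamma>0$, the problem is to find $x^*,y^*\in H$ with

$$
\begin{cases}
\langle \rho(Ay^*+Sy^*)+x^*-y^*,\,x-x^*\rangle+\rho\varphi(x)\ge\rho\varphi(x^*), & \forall x\in H,\\
\langle \gamma(Bx^*+Tx^*)+y^*-x^*,\,y-y^*\rangle+\gamma\varphi(y)\ge\gamma\varphi(y^*), & \forall y\in H.
\end{cases}\tag{1}
$$

The parentheses after $\rho$ and $\gamma$ correct a misprint in [2]; see Remark 2.4. Three special cases are singled out in [2]:

(I) $A=B=0$.

(II) $\varphi$ is the indicator function of a nonempty closed convex set $K$.

(III) Both (I) and (II) hold. With $S=T$, this is Verma's system.

As usual, $T$ is *$k$-strongly monotone* if $\langle Tx-Ty,x-y\rangle\ge k\|x-y\|^2$ for all $x,y$, and *$s$-Lipschitz* if $\|Tx-Ty\|\le s\|x-y\|$ for all $x,y$.

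For the rest of this section, $X$ is a real Hilbert space and $\Phi:X\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. We write $\operatorname{dom}\Phi=\{z:\Phi(z)<+\infty\}$.

**Definition 1.1.** Let $p\in X$ and $\varepsilon\ge0$. A point $z\in\operatorname{dom}\Phi$ is an *$\varepsilon$-solution for $p$* if

$$
\langle z-p,\,w-z\rangle+\Phi(w)+\varepsilon\|w-z\|\ge\Phi(z)\qquad\text{whenever }\|w-z\|>\varepsilon. \tag{2}
$$

Test points within distance $\varepsilon$ of $z$ are left out. This is what allows every sufficiently good approximate minimizer to qualify.

**Lemma 1.2.**

(i) *For every $p\in X$ and $\varepsilon>0$, there is an $\varepsilon$-solution for $p$.*

(ii) *If $z$ is an $\varepsilon$-solution for $p$ and $z'$ is an $\varepsilon'$-solution for $p'$, where $\varepsilon,\varepsilon'\ge0$, then*

$$
\|z-z'\|\le\|p-p'\|+\varepsilon+\varepsilon'. \tag{3}
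$$

**Proof.** (i) Fix $a\in\operatorname{dom}\Phi$. By lower semicontinuity, $\Phi\ge\Phi(a)-1$ on a closed ball about $a$ of some radius $\delta>0$. By convexity, $\Phi(w)\ge\Phi(a)-\|w-a\|/\delta$ outside this ball. Hence

$$
q(w)=\Phi(w)+\tfrac12\|w-p\|^2
$$

is bounded below. Choose $z$ with $q(z)\le\inf q+\varepsilon^2/2$. Given $w$ with $\|w-z\|>\varepsilon$, take a step of length $\varepsilon$ from $z$ towards $w$. With $t=\varepsilon/\|w-z\|\in(0,1)$, convexity gives

$$
-\frac{\varepsilon^2}{2}\le q\bigl(z+t(w-z)\bigr)-q(z)\le t\bigl[\langle z-p,w-z\rangle+\Phi(w)-\Phi(z)\bigr]+\frac{\varepsilon^2}{2}.
$$

The bracket is therefore at least $-\varepsilon^2/t=-\varepsilon\|w-z\|$, which is (2).

(ii) We may assume $\|z-z'\|>\varepsilon+\varepsilon'$. Test the inequality for $z$ at $z'$, test the one for $z'$ at $z$, and add:

$$
\|z-z'\|^2\le\langle p-p',z-z'\rangle+(\varepsilon+\varepsilon')\|z-z'\|.
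$$

The Cauchy–Schwarz inequality gives (3). □

**Lemma 1.3.** *If $G:X\to X$ is $\theta$-Lipschitz with $0\le\theta<1$, then exactly one $z\in X$ satisfies*

$$
\langle z-Gz,\,w-z\rangle+\Phi(w)\ge\Phi(z),\qquad\forall w\in X. \tag{4}
$$

**Proof.** Take any $z_0\in X$, and for $n\ge0$ let $z_{n+1}$ be a $2^{-n}$-solution for $Gz_n$. By (3), the numbers $d_n=\|z_{n+1}-z_n\|$ satisfy

$$
d_{n+1}\le\theta d_n+2^{-n}+2^{-n-1}.
$$

Summing gives $(1-\theta)\sum_{n=0}^N d_n\le d_0+3$ for every $N$, so $\{z_n\}$ converges to some $z$. If $w\ne z$, then $\|w-z_{n+1}\|>2^{-n}$ for all large $n$, and for these $n$

$$
\langle z_{n+1}-Gz_n,\,w-z_{n+1}\rangle+\Phi(w)+2^{-n}\|w-z_{n+1}\|\ge\Phi(z_{n+1}).
$$

Letting $n\to\infty$ and using lower semicontinuity, we obtain (4). For $w=z$, (4) is trivial.

Since $\Phi$ is proper, any solution $z$ of (4) lies in $\operatorname{dom}\Phi$, and so is a $0$-solution for $Gz$. By (3), two solutions satisfy $\|z-z'\|\le\theta\|z-z'\|$, and hence coincide. □

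The ideas behind these lemmas have precedents. That approximate minimality leads to approximate optimality conditions is the theme of Ekeland's principle [1]; the restriction in (2) lets us do without that principle. Inexact proximal steps are studied by Rockafellar [11] and by Salzo and Villa [13], and the stability of contraction iterations under errors goes back to Ostrowski [8]. In those three works the inexact steps approximate a mapping already known to exist. Here they replace its construction. We have not seen this arrangement of the existence proof elsewhere.

## 2. Existence and Uniqueness

We now prove [2, Theorem 2.1]. We also allow $l_i=0$, with the convention $1/0=+\infty$.

**Theorem 2.1.** *Suppose that $S$ is $k_1$-strongly monotone and $s_1$-Lipschitz, $T$ is $k_2$-strongly monotone and $s_2$-Lipschitz, $A$ is $l_1$-Lipschitz and $B$ is $l_2$-Lipschitz, where $0\le l_i<k_i$ for $i=1,2$. If*

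$$
0<\rho<\min\left\{\frac{2(k_1-l_1)}{s_1^2-l_1^2},\frac1{l_1}\right\},\qquad
0<\gamma<\min\left\{\frac{2(k_2-l_2)}{s_2^2-l_2^2},\frac1{l_2}\right\}, \tag{5}
$$

*then (1) has exactly one solution $(x^*,y^*)$.*

**Proof.** Note that $s_i\ge k_i>l_i$ by the Cauchy–Schwarz inequality. Put

$$
f=I-\rho(A+S),\qquad g=I-\gamma(B+T).
$$

Expanding the square gives

$$
\|x-y-\rho(Sx-Sy)\|^2\le(1-2\rho k_1+\rho^2s_1^2)\|x-y\|^2,
$$

so $f$ is Lipschitz with constant $\theta_1=\sqrt{1-2\rho k_1+\rho^2s_1^2}+\rho l_1$. By (5), we have $1-\rho l_1>0$ and

$$
(1-\rho l_1)^2-(1-2\rho k_1+\rho^2s_1^2)=\rho\bigl[2(k_1-l_1)-\rho(s_1^2-l_1^2)\bigr]>0.
$$

Thus $\theta_1<1$. Likewise, $g$ has a Lipschitz constant $\theta_2<1$. Let $\theta=\max\{\theta_1,\theta_2\}$.

On $X=H\times H$, with $\|(x,y)\|^2=\|x\|^2+\|y\|^2$, define

$$
G(x,y)=(fy,gx),\qquad\Phi(x,y)=\rho\varphi(x)+\gamma\varphi(y).
$$

Then $G$ is $\theta$-Lipschitz, and $\Phi$ is proper, convex and lower semicontinuous. The sum of the two inequalities in (1) is (4) with $z=(x^*,y^*)$ and $w=(x,y)$. Conversely, (4) forces $\varphi(x^*)$ and $\varphi(y^*)$ to be finite, and the choices $w=(x,y^*)$ and $w=(x^*,y)$ give back (1). Lemma 1.3 finishes the proof. □

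The special cases, which are [2, Theorems 2.2–2.4], follow by taking $l_1=l_2=0$, or $\varphi$ an indicator function, or both.

**Corollary 2.2.** *In case (II), the problem has exactly one solution under the hypotheses of Theorem 2.1. In cases (I) and (III), it has exactly one solution if $S,T$ are as in Theorem 2.1, $0<\rho<2k_1/s_1^2$ and $0<\gamma<2k_2/s_2^2$.*

**Remark 2.3.** The estimate for $I-\rho S$ is classical [3], and the constants $\theta_i$ come from [2]. Writing a system as one inequality on a product space is also standard (see [9]).

The simplification is in the existence argument. Written out in full, the usual proof constructs the resolvent, establishes its variational characterization and nonexpansiveness, converts (1) into a fixed point equation, and solves that equation by a second limiting process. The proof above needs one sequence and one passage to the limit, and (3) gives both the convergence of that sequence and uniqueness. This comparison concerns complete proofs: if the theory of the resolvent and Banach's theorem are quoted, the usual argument can also be written briefly.

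**Remark 2.4.** In [2], problem (1) is printed with $\rho Ay^*+Sy^*$ and $\gamma Bx^*+Tx^*$. Lemma 1.5, the proofs and the algorithms of that paper all use the form given here. The parentheses are necessary. Take $H=\mathbb R$, $\varphi=0$, $A=B=0$, $S=T=2I$, $k_i=s_i=2$, $l_i=1$ and $\rho=\gamma=1/2$. Then (5) holds, but without the parentheses every pair with $x^*+y^*=0$ is a solution.

## 3. Algorithm and Convergence

The algorithm of [2] is stated in terms of $J_\varphi^\lambda=(I+\lambda\partial\varphi)^{-1}$, $\lambda>0$. The facts needed about this operator are already contained in Section 1. Take $X=H$ and $\Phi=\lambda\varphi$. By the definition of the subdifferential, $p\in z+\lambda\partial\varphi(z)$ means that $z$ is a $0$-solution for $p$. Lemma 1.3 with $G\equiv p$ shows that $J_\varphi^\lambda$ is everywhere defined and single-valued, and (3) shows that it is nonexpansive. With $f,g$ as in Section 2, system (1) reads

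$$
x^*=J_\varphi^\rho(fy^*),\qquad y^*=J_\varphi^\gamma(gx^*). \tag{6}
$$

**Algorithm 3.1** ([2]). *Given $x_0\in H$, numbers $\alpha_n\in[0,1]$ and errors $u_n,v_n,w_n\in H$, set*

$$
\begin{cases}
y_n=J_\varphi^\gamma(gx_n)+v_n,\\
x_{n+1}=(1-\alpha_n)x_n+\alpha_nJ_\varphi^\rho(fy_n)+\alpha_nu_n+w_n.
\end{cases}\tag{7}
$$

The next result contains [2, Theorem 3.5], which assumes $\sum\|w_n\|<+\infty$.

**Theorem 3.2.** *Assume the hypotheses of Theorem 2.1. Suppose that $\sum\alpha_n=+\infty$, that $\|u_n\|\to0$ and $\|v_n\|\to0$, and that the series $\sum w_n$ converges in $H$. Then the sequence $(x_n,y_n)$ of Algorithm 3.1 converges strongly to the solution $(x^*,y^*)$ of (1).*

**Proof.** Put $r_n=\sum_{j\ge n}w_j$ and $a_n=\|x_n+r_n-x^*\|$. Then $r_n\to0$, and (6) and (7) give

$$
\|y_n-y^*\|\le\|x_n-x^*\|+\|v_n\|\le a_n+\|r_n\|+\|v_n\|. \tag{8}
$$

It therefore suffices to show that $a_n\to0$. Since $w_n+r_{n+1}=r_n$,

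$$
x_{n+1}+r_{n+1}-x^*=(1-\alpha_n)(x_n+r_n-x^*)+\alpha_n\bigl[J_\varphi^\rho(fy_n)-J_\varphi^\rho(fy^*)+u_n+r_n\bigr].
$$

By (8), the bracket has norm at most $\theta a_n+e_n$, where $\theta<1$ is the constant from Section 2 and $e_n=\|u_n\|+\|v_n\|+2\|r_n\|\to0$. Given $\varepsilon>0$, choose $N$ with $e_n\le(1-\theta)\varepsilon$ for $n\ge N$. Then

$$
a_{n+1}-\varepsilon\le\bigl(1-(1-\theta)\alpha_n\bigr)(a_n-\varepsilon),\qquad n\ge N.
$$

The factors $1-(1-\theta)\alpha_n$ are nonnegative. Iterating and using $1-t\le e^{-t}$, we get

$$
a_n\le\varepsilon+a_N\exp\Bigl(-(1-\theta)\sum_{j=N}^{n-1}\alpha_j\Bigr),\qquad n>N.
$$

Hence $\limsup a_n\le\varepsilon$ for every $\varepsilon>0$. □

When $\varphi$ is the indicator function of $K$, the operator $J_\varphi^\lambda$ is the metric projection onto $K$. We thus recover [2, Theorems 3.6–3.8].

**Corollary 3.3.** *In each of the cases (I)–(III), assume the corresponding hypotheses of Corollary 2.2, and let $\alpha_n,u_n,v_n,w_n$ be as in Theorem 3.2. Then the sequence $(x_n,y_n)$ of Algorithm 3.1 converges strongly to the unique solution.*

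**Remark 3.4.** The convergence proof in [2] goes through a separate lemma on recursive inequalities with two error terms, which is found in Liu [4]. The shift by $r_n$ makes that lemma unnecessary. Splitting errors into a vanishing part and a part with convergent series is a known device in stochastic approximation; see Wang, Chong and Kulkarni [15].

## References

[1] I. Ekeland: On the variational principle, J. Math. Anal. Appl. 47 (1974) 324–353.

[2] J. K. Kim, D. S. Kim: A new system of generalized nonlinear mixed variational inequalities in Hilbert spaces, J. Convex Analysis 11(1) (2004) 235–243.

[3] J. L. Lions, G. Stampacchia: Variational inequalities, Comm. Pure Appl. Math. 20 (1967) 493–519.

[4] L. S. Liu: Ishikawa and Mann iterative process with errors for nonlinear strongly accretive mappings in Banach spaces, J. Math. Anal. Appl. 194 (1995) 114–125.

[5] Z. Liu, L. Wang, J. S. Ume, S. M. Kang: Solvability and iterative algorithms for a system of generalized nonlinear mixed quasivariational inclusions with $(H_i,\eta_i)$-monotone operators, J. Inequal. Appl. 2012 (2012), Article 235.

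[6] G. J. Minty: Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[7] J. J. Moreau: Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965) 273–299.

[8] A. M. Ostrowski: The round-off stability of iterations, Z. Angew. Math. Mech. 47 (1967) 77–81.

[9] J. S. Pang: Asymmetric variational inequality problems over product sets: applications and iterative methods, Math. Programming 31 (1985) 206–219.

[10] J. W. Peng: A new system of generalized nonlinear mixed variational inclusions in Banach spaces, Fixed Point Theory Appl. 2010 (2010), Article ID 908490.

[11] R. T. Rockafellar: Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976) 877–898.

[12] S. Saeidi: Comments on relaxed $(\gamma,r)$-cocoercive mappings, arXiv:0909.4291 (2009).

[13] S. Salzo, S. Villa: Inexact and accelerated proximal point algorithms, J. Convex Analysis 19(4) (2012) 1167–1192.

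[14] R. U. Verma: On a new system of nonlinear variational inequalities and associated iterative algorithms, Math. Sci. Res. Hot-Line 3(8) (1999) 65–68.

[15] I.-J. Wang, E. K. P. Chong, S. R. Kulkarni: Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms, Adv. Appl. Probab. 28(3) (1996) 784–801.
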